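# Smoothed Polynomial Time for Constrained and Biobjective Shortest Paths with Arbitrary FIFO Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Dynamic Multiobjective Shortest Path problem, $d$ non-negative cost components are propagated along a path by non-decreasing (FIFO) arc functions. The known FPTAS needs an additional condition on intercepts, without which the problem is NP-hard to approximate within any factor. We show that slight random noise replaces this condition and even permits exact optimization. Fix $d$, and increase every arc cost in components $2,\dots,d$ by an independent random constant with density at most $\phi$. Given budgets of at most $T$ on these components, chosen independently of the noise, we find a feasible path of minimum first cost in the perturbed instance in expected time $\mathcal O(n^2m^2(m\phi T)^{d-1})$, on graphs with $n$ nodes and $m$ arcs. No bound on slopes or jumps is needed. The exponent of $\phi T$ is optimal under the randomized Strong Exponential Time Hypothesis. Unlike in the static case, the number of efficient paths can remain exponential after the perturbation. For $d=2$ we nevertheless compute an exact compressed representation of the perturbed Pareto front, up to second cost $T$, in expected time $m^{\mathcal O(1)}\phi T$.

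**Keywords:** multiobjective shortest paths; time dependent shortest paths; resource constraints; smoothed analysis; isolation lemma

## 1. Introduction

In the Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem, the amount that an arc adds to a cost component depends on the value accumulated so far. Maristany de las Casas, Borndörfer, Kraus, and Sedeño-Noda [1] studied it with flight planning and electric vehicles in mind. They showed that label setting is correct under the First In First Out (FIFO) property, but it may create exponentially many labels. Their Fully Polynomial Time Approximation Scheme (FPTAS) requires more: piecewise linear functions with non-negative intercepts in all components but one. This ensures that no arc enlarges a relative error. It excludes, for example, a consumption that rises steeply beyond some threshold.

We ask what can be computed efficiently from FIFO alone. In the worst case, no approximation factor is attainable unless P = NP (Proposition 1). We therefore use smoothed analysis. An adversary chooses the graph and the functions. Each arc cost in components $2,\dots,d$ is then increased by an independent random constant with density at most $\phi$. We consider paths on which these components are at most a horizon $T$, so $\phi T$ is the horizon measured in units of the noise.

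For static costs, such noise makes the Pareto set small. For dynamic costs this is false: all $2^{n-1}$ paths of an instance can stay efficient under every small perturbation (Proposition 2). Nevertheless, we prove the following for fixed $d$ and non-negative FIFO costs. All guarantees refer to the perturbed instance.

- **Exact optimization.** After preprocessing in expected time $\mathcal O(n^2m^2(m\phi T)^{d-1})$, the first cost can be minimized exactly, subject to budgets on the others, in expected time $\mathcal O(n^2m)$. The target and the budgets must be independent of the noise (Theorem 1). The exponent $d-1$ is conditionally optimal (Theorem 3).
- **Approximate Pareto sets.** If arc costs are bounded away from zero, this gives a smoothed FPTAS without any condition on intercepts (Corollary 1).
- **Coupled costs.** If all $d$ components are perturbed, they may depend monotonically on one another, and any monotone objective can be minimized exactly in expected time polynomial in $m$ and $\phi T$ (Theorem 2).
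- **The complete front for $d=2$.** A compressed representation of the Pareto front within the horizon can be built in expected time $m^{\mathcal O(1)}\phi T$, even when the front is exponentially large (Theorem 4).

The main algorithm tabulates *exact* optima on a grid of budgets. Entries at rounded budgets serve only as lower bounds in a best-first search, so rounding errors never accumulate. Rounding a budget next to an arc has the same effect as lowering the noise of that arc. Each branching of the search therefore exhibits an arc whose noise lies close to a threshold. An isolation lemma that uses only monotonicity then shows that the search tree has at most two leaves in expectation. The same search fills the table.

### 1.1. Literature Review

Label setting for static multiobjective shortest paths goes back to Hansen [2] and Martins [3]. Approximation schemes were given by Papadimitriou and Yannakakis [4] and by Tsaggouris and Zaroliagis [5], whose rounding is carried over to dynamic costs in [1]. Ashvinkumar [6] recently obtained near-linear time for static resource constrained paths when all components are approximated. Non-linear costs are common in column generation; see Irnich and Desaulniers [7] and Parmentier [8], who prunes an exact enumeration with precomputed bounds.

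Smoothed analysis is due to Spielman and Teng [9]. Beier and Vöcking [10] and Beier, Röglin, and Vöcking [11] bounded the smoothed number of Pareto optima for two objectives. Röglin and Teng [12], Moitra and O'Donnell [13], and Brunsch and Röglin [14] treated any fixed number. For unimodal densities and coefficients in $[0,1]$, the bound in [14] is $\mathcal O((m^2\phi)^{d-1})$. A second approach rounds the input and certifies the result through winner and loser gaps (Beier and Vöcking [15]). Röglin and Teng [12] used higher-order gaps to obtain expected polynomial time. These works are the closest to ours. In all of them, including the polynomial objectives of [14], the perturbed objectives are linear in the random coefficients. Dynamic costs pass each random number through later arc functions, which can amplify or erase it. We know of no earlier smoothed polynomial bound in this setting.

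Lemma 2 belongs to the family of the isolation lemma of Mulmuley, Vazirani, and Vazirani [16] and the gap bounds of [12,15]. Our search is a form of A* [17]. Coarse tables with recursive refinement also appear in recent work on planning with noisy transitions [18]. Storing lists as pieces of earlier lists is familiar from text compression [19]. The shift in Proposition 3 follows the idea of Ta-Shma's proof of the isolation lemma [20].

### 1.2. Outline

Section 2 defines the model and presents the two obstacles. Section 3 describes and analyzes the exact algorithm. Section 4 derives the approximation scheme, the extension to coupled costs, and the lower bound. Section 5 treats complete sets of efficient paths.

## 2. Perturbed Dynamic Multiobjective Shortest Path Problems

Let $G=(V,A)$ be a directed graph without loops, with $n\ge2$ nodes and $m\ge\max\{2,n-1\}$ arcs. Cycles and parallel arcs are allowed. A path may repeat nodes unless it is called simple, and $|p|$ is its number of arcs. We fix $d\ge2$ and put $k=d-1$. Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector.

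**Definition 1** (Perturbed instance). *We are given a source $s$, initial costs $\tau_0\in\mathbb R^d_{\ge0}$, a number $\phi>0$, and a horizon $T\ge1/\phi$. For each arc $a$ and component $i$, we are given a non-decreasing, left-continuous function $f_{a,i}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f_{a,i}(x)\ge x$. The cost propagation functions are*
$$\hat c_{a,1}=f_{a,1},\qquad \hat c_{a,i}=f_{a,i}+\xi_{a,i}\quad(2\le i\le d),$$
*where the $\xi_{a,i}\ge0$ are independent random variables with densities at most $\phi$.*

**Costs and efficiency.** Let $c_i(p,x)$ be the result of applying the functions $\hat c_{a,i}$ along $p$ to the value $x$. For a path starting at $s$, put $c_i(p)=c_i(p,\tau_{0,i})$. Its *resources* are $r(p)=(c_2(p),\dots,c_d(p))$, and it is *admissible* if $r(p)\le T\mathbf 1$.

Among $(s,v)$-paths, $p$ *dominates* $q$ if $c(p)\le c(q)$. A path is *efficient* if no path with a different cost vector dominates it. A *minimum complete set* contains one path for each efficient cost vector. Since the functions are non-decreasing and at least the identity, deleting a cycle from a path increases none of its costs.

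**Definition 2** (Query). *A query $(v,b)$, with $v\in V$ and $b\in[0,T]^k$, asks for an $(s,v)$-path that minimizes $c_1(p)$ subject to $r(p)\le b$, or for a report that none exists.*

**Pulling back budgets.** Let $\beta_a(b)$ be the largest non-negative resource vector that arc $a$ propagates to a vector at most $b$. If some such vector exists, a largest one exists by left-continuity, and $\beta_a(b)\le b$. Otherwise put $\beta_a(b)=\bot$, a budget that no path meets. Then
$$r(p\circ a)\le b\iff r(p)\le\beta_a(b).\tag{1}$$

We charge unit time for arithmetic, rounding, and evaluating $\hat c_{a,i}$ or $\beta_a$. Remark 1 addresses bit complexity. Our algorithms are deterministic and correct for every outcome of the noise. Only their time and space are random.

### 2.1. Two Obstacles

An *$\alpha$-cover* is a set that contains, for every $(s,v)$-path $p$, an $(s,v)$-path $q$ with $c(q)\le\alpha c(p)$. A *ladder* of length $N$ has nodes $s=v_0,\dots,v_N$ and two parallel arcs from each $v_{j-1}$ to $v_j$. In all ladders we take $\tau_0=0$.

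**Proposition 1.** *Without noise, computing an $\alpha$-cover is NP-hard for every $\alpha\ge1$ of polynomial encoding length. This holds for $d=2$ and continuous FIFO functions with at most two linear pieces.*

**Proof.** Take a Subset Sum instance with positive integers $w_1,\dots,w_N$, total $W$, and target $z<W$. Give the two arcs of step $j$ of a ladder the static costs $(w_j,0)$ and $(0,w_j)$. Append one arc with the propagation functions
$$x+K\max\{0,x-z\}\quad\text{and}\quad x+K\max\{0,x-(W-z)\},$$
where $K>\alpha W$. A path that encodes a solution ends with both costs at most $W$. Every other path ends with a cost of at least $K$. Hence every $\alpha$-cover contains a solution if one exists. □

**Proposition 2.** *For every $N$ there is a biobjective ladder of length $N$, with $T=2N+1$, in which all $2^N$ paths to $v_N$ are admissible and efficient and have distinct costs, for every noise with values in $[0,1/8]$. Its functions are continuous, strictly increasing, and piecewise linear with positive intercepts.*

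**Proof.** For $\theta\in\{0,1\}$ let
$$f_j^\theta(x)=\max\Big\{x+1,\ 2j+\frac\theta2+\frac{x-2j+2}{4}\Big\}.$$
Give the two arcs of step $j$ the functions $(f_j^0,f_j^1)$ and $(f_j^1,f_j^0)$. Including the noise, $f_j^\theta$ maps $[2j-2,2j-1]$ into $2j+\theta/2+[0,3/8]$. These two intervals are disjoint and lie in $[2j,2j+1]$.

Consider two paths and the last step at which they differ. After that step, one is strictly better in the first component and strictly worse in the second. The remaining common arcs preserve both inequalities. □

Thus any algorithm that lists all efficient labels has exponential smoothed running time, even for $\phi=8$.

## 3. An Exact Algorithm for Perturbed Instances

### 3.1. Description of the Algorithm

**Tables.** Put
$$M=\lceil4km\phi T\rceil,\qquad h=T/M,\qquad\Gamma=\{0,h,\dots,T\}^k.$$
For a budget $b$, let $\lceil b\rceil$ be its componentwise upward rounding to $\Gamma$.

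Let $J_v^\ell(b)$ be the least first cost of an $(s,v)$-path with at most $\ell$ arcs and resources at most $b$, or $\infty$ if there is none. For each arc $a$ with tail $u$ we store
$$D_a^\ell[g]=J_u^\ell(\beta_a(g))\qquad(g\in\Gamma,\ 0\le\ell\le n-2).$$

**Suffixes and keys.** Procedure Improve computes $J_v^\ell(b)$ from $U=J_v^{\ell-1}(b)$ and the tables with index below $\ell$. It grows simple paths backwards from $v$, which we call *suffixes*. The empty suffix has budget $b$ and key $-\infty$. If the suffix $q$ has budget $b_q\ne\bot$, then $a\circ q$ has budget $\beta_a(b_q)$ and key
$$\kappa(a\circ q)=c_1\big(a\circ q,\ D_a^{\ell-1-|q|}[\lceil b_q\rceil]\big),$$
where $c_1(\cdot,\infty)=\infty$. By (1) and FIFO,
$$\kappa(a\circ q)=\min\big\{c_1(p\circ a\circ q):\ p\text{ starts at }s,\ |p\circ a\circ q|\le\ell,\ r(p\circ a)\le\lceil b_q\rceil\big\}.\tag{2}$$
In particular, a suffix with $\ell$ arcs and finite key starts at $s$, and its key is its first cost.

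Fix an order of $A$. We compare paths ending at $v$ lexicographically, reading their arcs backwards from $v$. A suffix precedes its extensions.

```
Procedure Improve(v, b, ℓ, U)
  Q ← {empty suffix at v}
  while Q is not empty:
      extract q with least key, breaking ties lexicographically
      if |q| = ℓ:
          if r(q) ≤ b: return q, with value c₁(q)
      else if b_q ≠ ⊥:
          for each arc a entering the first node of q:
              if a∘q is simple and κ(a∘q) < U: insert a∘q into Q
  return "no improvement", with value U
```

**Preprocessing and queries.** The values $J^0$ are immediate, since only the empty path at $s$ has no arcs. For $\ell=1,\dots,n-2$, each entry $D_a^\ell[g]$ is the value of
$$\text{Improve}\big(u,\ \beta_a(g),\ \ell,\ D_a^{\ell-1}[g]\big),$$
where $u$ is the tail of $a$. To answer a query $(v,b)$, we start from $J_v^0(b)$, call Improve for $\ell=1,\dots,n-1$, and keep the last path found.

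### 3.2. Correctness

Fix a call of Improve with correct tables and correct $U$. Let $\mathcal P$ be the set of simple $(s,v)$-paths with at most $\ell$ arcs. The *score* of $p\in\mathcal P$ is $c_1(p)$ if $r(p)\le b$, and $\infty$ otherwise. The *winner* $p^*$ is the path of least finite score, if there is one. Ties are broken first by the number of arcs and then lexicographically.

**Lemma 1.** *If $p^*$ exists and has $\ell$ arcs, then Improve returns $p^*$, and every extracted suffix $q$ satisfies*
$$(\kappa(q),q)\le_{\rm lex}(c_1(p^*),p^*).\tag{3}$$
*Otherwise $J_v^\ell(b)=U$, and Improve reports no improvement.*

**Proof.** By cycle deletion, $J_v^\ell(b)$ is the least score in $\mathcal P$. By the tie-breaking rule, it is smaller than $U$ exactly when $p^*$ exists and has $\ell$ arcs. Any returned path belongs to $\mathcal P$ and has score below $U$. This settles the second case.

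In the first case, every suffix $q^*$ of $p^*$ has $b_{q^*}\ne\bot$, and $\kappa(q^*)\le c_1(p^*)<U$ by (2). Hence $Q$ contains a suffix of $p^*$ before each extraction, which gives (3). The search is finite, so it returns a path. That path is feasible, has $\ell$ arcs, and satisfies (3). It is therefore $p^*$. □

Induction on $\ell$ shows that all tables and all answers are correct.

### 3.3. An Isolation Lemma for Monotone Scores

In this subsection, $\mathcal P$ is any finite, linearly ordered family of paths. Each $p\in\mathcal P$ has a Borel measurable score $\nu_p(\xi)\in\mathbb R\cup\{\infty\}$, defined for all $\xi\ge0$. We assume only that $\nu_p$ is non-decreasing and depends only on the noise vectors $\xi_a\in\mathbb R^k_{\ge0}$ of the arcs of $p$.

A path *beats* another if its score is finite and smaller, with ties decided by the order. The winner of a family is its best path of finite score. Let $p^*$ be the winner of $\mathcal P$ at $\xi$. If there is none, we agree that $p^*$ contains no arc and is beaten by every path of finite score. If $\xi_e\ge h\mathbf 1$, let $\xi^e$ be the noise obtained by lowering $\xi_e$ by $h\mathbf 1$.

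**Definition 3** (Critical sequence). *A sequence $(e_1,\dots,e_j)$ of distinct arcs, with $j\ge0$, is critical at $\xi$ if*

1. *no $e_i$ lies on $p^*$, and*
2. *for every $i$ with $\xi_{e_i}\ge h\mathbf 1$, some path of $\mathcal P$ avoids $e_1,\dots,e_{i-1}$ and beats $p^*$ at $\xi^{e_i}$.*

**Lemma 2.** *If the noise coordinates are independent with densities at most $\phi$, and $h\le1/(4km\phi)$, then the expected number of critical sequences is at most $2$.*

**Proof.** Fix $(e_1,\dots,e_j)$. Let $\mathcal P_i$ consist of the paths that avoid $e_1,\dots,e_{i-1}$. Given the noise of all other arcs, let $S_i\subseteq\mathbb R^k_{\ge0}$ be the set of values of $\xi_{e_i}$ for which $\mathcal P_i$ has a winner that contains $e_i$. Lowering $\xi_{e_i}$ can only improve the paths through $e_i$, and it leaves all other scores unchanged. Hence $S_i$ is downward closed.

Let $E_i$ be the event that
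$$\xi_{e_i}\not\ge h\mathbf 1\qquad\text{or}\qquad\big(\xi_{e_i}\notin S_i\ \text{ and }\ \xi_{e_i}-h\mathbf 1\in S_i\big).$$
Condition on the noise of all other arcs. The first alternative has probability at most $k\phi h$. For the second, lower the $k$ coordinates by $h$ one at a time. At some step the vector enters $S_i$. Given the other coordinates, entering at a specified step confines the coordinate lowered in that step to an interval of length $h$. Thus $E_i$ has conditional probability at most $2k\phi h$.

The event $E_i$ does not depend on $\xi_{e_1},\dots,\xi_{e_{i-1}}$. Integrating first over $\xi_{e_1}$, then over $\xi_{e_2}$, and so on, gives
$$\Pr[E_1\cap\dots\cap E_j]\le(2k\phi h)^j.$$

Now suppose that the sequence is critical and $\xi_{e_i}\ge h\mathbf 1$. At $\xi$, the winner of $\mathcal P_i$ is $p^*$ or does not exist, so $\xi_{e_i}\notin S_i$. At $\xi^{e_i}$, the winner of $\mathcal P_i$ beats $p^*$. The score of $p^*$ is unchanged, so the score of this winner has changed, and it must contain $e_i$. Hence a critical sequence satisfies every $E_i$.

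Summing over all sequences bounds the expectation by $\sum_{j\ge0}(2km\phi h)^j\le2$. □

### 3.4. Complexity

We return to the family and the scores of Section 3.2. For a fixed budget they satisfy the assumptions of Section 3.3, by FIFO.

**Lemma 3.** *Suppose that $a\circ q$ is extracted, that $a$ is not on $p^*$, and that $\xi_a\ge h\mathbf 1$. Then some $w\in\mathcal P$ ends with $a\circ q$ and beats $p^*$ at $\xi^a$.*

**Proof.** Let $p$ attain the minimum in (2). By cycle deletion we may take $p$ simple. Put $w=p\circ a\circ q$. Then $|w|\le\ell$ and $c_1(w)=\kappa(a\circ q)<U$. Moreover,
$$r(p)\le r(p\circ a)-\xi_a\le r(p\circ a)-h\mathbf 1\le b_q.\tag{4}$$

We first show that $w$ is simple. Otherwise $p$ contains a node $x$ of $q$. Let $p_x$ be the part of $p$ up to $x$, and let $q_x$ be the part of $q$ from $x$ on. Pulling back only decreases budgets, so (4) gives $r(p_x)\le r(p)\le b_q\le b_{q_x}$. Thus $p_x\circ q_x$ meets the budget $b$. It has fewer than $\ell$ arcs and first cost at most $c_1(w)<U$. This contradicts $U=J_v^{\ell-1}(b)$.

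Hence $a$ occurs in neither $p$ nor $q$. Passing to $\xi^a$ lowers $r(p\circ a)$ by $h\mathbf 1$ and leaves $b_q$ unchanged. By (4), $w$ then has the finite score $c_1(w)$.

If $p^*$ does not exist, we are done. If $|p^*|<\ell$, then $c_1(w)<U=c_1(p^*)$. If $|p^*|=\ell$, then by (3) either $c_1(w)<c_1(p^*)$, or these costs are equal and $a\circ q$ precedes $p^*$ lexicographically. In the latter case $w$ also precedes $p^*$, because $a\circ q$ is not a suffix of $p^*$. Since $|w|\le\ell$, the path $w$ wins the tie. □

**Lemma 4.** *If $b$ is fixed, or depends only on the noise of arcs leaving $v$, then Improve runs in expected time $\mathcal O(nm)$.*

**Proof.** Arcs leaving $v$ lie on no suffix and on no path of $\mathcal P$. We condition on their noise and apply Lemma 2 to the remaining arcs.

The extracted suffixes form a tree, in which $q$ is the parent of $a\circ q$. We call $a$ the *new arc* of this child. Let $X$ be the number of leaves. The new arcs of siblings have the same head, so at most one of them lies on the simple path $p^*$. Order each set of siblings so that such a sibling comes last.

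Follow the branch from the root to a leaf. Whenever it takes a child other than the first, record the new arc of the preceding sibling. This gives a sequence $(e_1,\dots,e_j)$ of arcs outside $p^*$. Their heads are distinct because the leaf is a simple path.

Different leaves give different sequences. Indeed, if their branches split at a suffix with first node $x$, their records differ in which arc with head $x$, if any, they contain.

Each recorded sequence is critical. If $\xi_{e_i}\ge h\mathbf 1$, apply Lemma 3 to the sibling whose new arc is $e_i$. For each $i'<i$, the resulting path $w$ contains the arc that the branch took instead of $e_{i'}$. That arc has the same head as $e_{i'}$. Since $w$ is simple, it avoids $e_{i'}$. Lemma 2 now gives $\mathbb E[X]\le2$.

There are at most $nX$ extractions. At most $mX$ arcs are scanned, because the suffixes on one branch have distinct first nodes. A scan takes $\mathcal O(n)$ time. To implement $Q$, each tree node remembers the best queued suffix below it. Ties between different children are decided by the order of their new arcs. Updating this information along a branch takes $\mathcal O(m)$ time per extraction. The total time is $\mathcal O(nmX)$. □

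**Theorem 1** (Exact optimization). *Fix $d\ge2$. A perturbed instance as in Definition 1 can be preprocessed in expected time*
$$\mathcal O\big(n^2m^2(m\phi T)^{d-1}\big).$$
*Afterwards every query is answered exactly. A query chosen independently of the noise takes expected time $\mathcal O(n^2m)$.*

**Proof.** Correctness follows from Lemma 1. Preprocessing makes at most $nm(M+1)^k$ calls of Improve. The call for $D_a^\ell[g]$ has the tail of $a$ as its target, and its budget depends only on $\xi_a$. Lemma 4 therefore applies to every call. A query makes $n-1$ calls. Both bounds follow by linearity of expectation. □

**Remark 1.** The proof uses the densities only to bound the probability of an interval of length $h$ by $\phi h$. If we define $h$ with $2\phi$ in place of $\phi$, it also covers noise rounded down to multiples of any rational $\eta\le h$. For rational data and piecewise linear functions, every cost and budget then arises from $\mathcal O(n)$ affine pieces or their inverses, and so has polynomial length. In that case Theorem 1 holds on a Turing machine, up to a factor polynomial in the input length.

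## 4. Consequences, Extensions, and a Lower Bound

### 4.1. A Smoothed FPTAS

**Corollary 1.** *Fix $d$, and let a perturbed instance satisfy $f_{a,i}\ge T/C$ for all arcs $a$ and all $i\ge2$, where $C\ge1$. Let $0<\varepsilon\le1$. After the preprocessing of Theorem 1, one can compute in expected time*
$$\mathcal O\big(n^3m(1+\varepsilon^{-1}\log C)^{d-1}\big)$$
*a set that contains, for every node $v$ and every admissible $(s,v)$-path $p$, an $(s,v)$-path $q$ with $c_1(q)\le c_1(p)$ and $r(q)\le(1+\varepsilon)r(p)$.*

**Proof.** Query every node with every budget whose coordinates have the form $T(1+\varepsilon)^{-j}\ge T/C$ for integers $j\ge0$. Add the empty path at $s$. The resources of a non-empty admissible path $p$ lie in $[T/C,T]$. Hence some queried budget satisfies $r(p)\le b\le(1+\varepsilon)r(p)$, and its answer is the required path. □

### 4.2. Coupled Cost Components

The components in [1] evolve independently. Our method does not need this. In a *coupled instance*, costs are propagated by
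$$\hat c_a(\tau)=f_a(\tau)+\xi_a,$$
where $f_a:\mathbb R^d_{\ge0}\to\mathbb R^d_{\ge0}$ is Borel measurable, preserves the componentwise order, and satisfies $f_a(\tau)\ge\tau$. All $md$ noise coordinates are independent and non-negative, with densities at most $\phi$. Again $T\ge1/\phi$.

**Theorem 2.** *Fix $d$. Consider a coupled instance, a target $t$, and a non-decreasing Borel function $\Psi:\mathbb R^d_{\ge0}\to\mathbb R\cup\{\infty\}$ that is infinite outside $[0,T]^d$. With unit-cost evaluation of $\hat c_a$ and $\Psi$, one can find an $(s,t)$-path of least finite value $\Psi(c(p))$, or report that none exists, in expected time $\mathcal O(n^3m(m\phi T)^d)$.*

**Proof.** We run the algorithm forwards. Define the grid with $d$ in place of $k$, and let $\lfloor\cdot\rfloor$ denote downward rounding to it. Let $H_u^\ell(\tau)$ be the minimum of $\Psi(c(p,\tau))$ over $(u,t)$-paths with at most $\ell$ arcs. We tabulate these values on the grid in order of increasing $\ell$.

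To compute $H_u^\ell(\tau)$ from $U=H_u^{\ell-1}(\tau)$, grow simple prefixes from $u$ and compare them lexicographically from the front. A non-empty prefix $q$ is discarded if $c(q,\tau)\notin[0,T]^d$. Otherwise, if it ends at $x$, its key is
$$H_x^{\ell-|q|}\big(\lfloor c(q,\tau)\rfloor\big)\ \text{ if }|q|<\ell,\qquad H_x^0\big(c(q,\tau)\big)\ \text{ if }|q|=\ell.$$
We insert only keys below $U$ and return the first extracted prefix with $\ell$ arcs.

Let $\mathcal P$ consist of the simple $(u,t)$-paths with at most $\ell$ arcs, with scores $\Psi(c(p,\tau))$ and ties broken as before. These scores satisfy the assumptions of Section 3.3. Keys are lower bounds on the scores of all completions, and they are exact for $|q|=\ell$. The proof of Lemma 1 therefore applies, with scores in place of first costs.

For Lemma 3, let $q\circ a$ be extracted, with $a$ outside $p^*$ and $\xi_a\ge h\mathbf 1$. It has fewer than $\ell$ arcs, since otherwise it would be returned and equal $p^*$. The point $z=\lfloor c(q\circ a,\tau)\rfloor$ satisfies
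$$z\ge c(q\circ a,\tau)-h\mathbf 1\ge c(q,\tau).$$
Let $p$ be a simple path that attains the key when started with costs $z$.

If $p$ met a node of $q$, it would arrive there with costs at least $z$, and hence at least those of $q$ at that node. Following $q$ to that node and then $p$ would give a value below $U$ with fewer than $\ell$ arcs, a contradiction. Thus $w=q\circ a\circ p$ is simple. At $\xi^a$ its costs after $a$ are at most $z$, so its score is at most the key. It beats $p^*$ by the last paragraph of the proof of Lemma 3.

The proof of Lemma 4 applies with tails in place of heads. Every starting vector is a grid point or $\tau_0$, and so is independent of the noise. There are $\mathcal O(n^2(M+1)^d)$ calls, each of expected time $\mathcal O(nm)$. □

### 4.3. Optimality of the Exponent

We use the following result of Abboud, Bringmann, Hermelin, and Shabtay [21]. Under the Strong Exponential Time Hypothesis (SETH), for every $\gamma>0$ there is a $\delta>0$ such that Subset Sum with $N$ items and target $z$ cannot be solved in time $\mathcal O(z^{1-\gamma}2^{\delta N})$. Their proof is a reduction from satisfiability, so the statement also holds for randomized algorithms under randomized SETH.

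**Theorem 3.** *Assume randomized SETH, and fix $d\ge2$ and $0<\gamma<1$. No Turing machine with access to the bits of the noise answers a given query on a perturbed instance in expected total time $|I|^{\mathcal O(1)}(\phi T)^{d-1-\gamma}$, where $|I|$ is the length of the unperturbed input. This holds even for static costs, and also for the rounded noise of Remark 1.*

**Proof.** Take items $w_1,\dots,w_N\le z$ and put $B=\lfloor z^{1/k}\rfloor+1$. Let $\vec w_j\in\{0,\dots,B-1\}^k$ list the digits of $w_j$ in base $B$. A subset has sum $z$ exactly when its digit vectors add up to some $y\in\{0,\dots,NB-1\}^k$ with $\sum_iy_iB^{i-1}=z$. There are at most $N^k$ such vectors, and they are easy to list, because $y_1,\dots,y_{i-1}$ determine $y_i$ modulo $B$.

Build a ladder whose two arcs at step $j$ have the static costs $(kB,0)$ and $(kB-\|\vec w_j\|_1,\vec w_j)$. Draw the noise uniformly from $[0,1/(2N)]$, so that $\phi=2N$, and put $T=NB$.

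The noise along a path totals at most $1/2$ in each component. Hence a path meets the budget $y+\frac12\mathbf 1$ exactly when its digit vectors add up to at most $y$. The optimum equals $NkB-\|y\|_1$ exactly when some subset attains $y$.

Since $\phi T=2N^2B$, querying all $y$ would solve Subset Sum in expected time $(N\log z)^{\mathcal O(1)}z^{1-\gamma/k}$. This contradicts the cited result. □

## 5. Complete Sets of Efficient Paths

### 5.1. A Compressed Representation for Two Objectives

Let $d=2$, write $\xi_a=\xi_{a,2}$, and assume $\tau_{0,2}\le T$. A *chain* is a list of distinct admissible $(s,v)$-paths along which $c_1$ does not increase and $c_2$ does not decrease. It is *strict* if both costs change at every step.

For $\ell=0,\dots,n-1$ we build a chain $L_v^\ell$ of paths with at most $\ell$ arcs. It will be *complete*, meaning that every admissible $(s,v)$-path with at most $\ell$ arcs is dominated by a member. The chain $L_s^\ell$ consists of the empty path, and $L_v^0$ is empty for $v\ne s$.

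Let $v\ne s$. For each arc $a=(u,v)$, form $R_a$ by appending $a$ to the members of $L_u^{\ell-1}$ and dropping the inadmissible ones. By FIFO, $R_a$ is a chain. Every admissible path with at most $\ell$ arcs and last arc $a$ is dominated by one of its members. We merge these chains as follows.

```
Procedure Merge(v, ℓ)
  y ← ∞
  while some R_a has a member with c₁ < y:              (one round)
      in each such R_a, call the first such member its candidate
      choose a whose candidate has lexicographically least (c₂, c₁)
      b  ← c₂ of this candidate
      b' ← least c₂ of the other candidates (∞ if there are none)
      output this candidate and all later members of R_a with c₂ < b'
      y  ← c₁ of the last path output
```

A round is stored as one *record*, consisting of an arc, an index interval in the preceding chain, and the number of paths output so far. Chains have at most $Z=(m+1)^n$ members, so indices have $\mathcal O(n\log m)$ bits.

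To retrieve a member by its index, we locate its record by binary search and recurse in the preceding chain. This takes time $m^{\mathcal O(1)}$. The chains $R_a$ are never written out. A round needs $\mathcal O(m)$ binary searches in them, and so also takes time $m^{\mathcal O(1)}$.

**Lemma 5.** *Merge outputs a complete chain. The intervals $[b,b')$ of different rounds are disjoint, and only the last round can have $b'=\infty$. If all functions are strictly increasing, all chains are strict.*

**Proof.** The last path output in a round has $c_2\le b'$. Every candidate of the next round has a smaller first cost than this path, and has $c_2\ge b'$. Indeed, in the chosen chain it comes after the output interval, and in any other chain it comes at or after the old candidate. This proves the chain property and the claims about intervals.

For completeness, we show that every input member with $c_1\ge y$ is dominated by an output path. Consider a member that newly satisfies $c_1\ge y$ after a round. It lies at or after the candidate of its chain. It was either output, or it has $c_2\ge b'$ and is dominated by the last path output. At termination every member has $c_1\ge y$.

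If all functions are strictly increasing, the $R_a$ are strict by induction. Equal second costs could then occur only across rounds, when a round with $b=b'$ is followed by another chain's old candidate with $c_2=b$. By the lexicographic choice, that old candidate has $c_1\ge y$ and is no longer eligible. □

### 5.2. Size of the Representation

**Lemma 6.** *If $v$ has in-degree $\Delta\ge1$, the expected number of rounds of Merge is $\mathcal O(\Delta\phi T\log Z)$.*

**Proof.** Consider a round with $b'<\infty$. Let $p$ and $p'$ be candidates attaining $b$ and $b'$, with last arcs $a\ne a'$. Let $y$ have its value at the start of the round. By the definition of the candidates,
$$\text{every }(s,v)\text{-path with at most }\ell\text{ arcs and }c_2<b\text{ has }c_1\ge y.\tag{5}$$
If $\xi_a,\xi_{a'}>b'-b$, then $p$ and $p'$ visit $v$ only at their ends. Otherwise the prefix up to an earlier visit would violate (5).

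*Claim.* For a fixed interval $I=(\alpha,\alpha+\lambda]$, the probability that some round has $[b,b']\subseteq I$ is at most $2\Delta\phi\lambda$.

With probability at most $\Delta\phi\lambda$, some arc entering $v$ has noise at most $\lambda$. Suppose that this does not happen and that such a round exists. For an arc $e$ entering $v$, let $F_e(x)$ be the least first cost of an $(s,v)$-path that has at most $\ell$ arcs, visits $v$ only once, ends with $e$, and satisfies $c_2-\xi_e\le x$. The function $F_e$ is non-increasing and does not depend on the noise of any arc entering $v$.

By (5), all the values $F_e(\alpha-\xi_e)$ are at least $y$. Choose $e\in\{a,a'\}$ that is not their unique minimizer, and put
$$z_e=\min_{e'\ne e}F_{e'}(\alpha-\xi_{e'}),$$
where $e'$ ranges over arcs entering $v$. The candidate ending with $e$ shows that
$$F_e(\alpha+\lambda-\xi_e)<y\le z_e\le F_e(\alpha-\xi_e).$$
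Neither $F_e$ nor $z_e$ depends on $\xi_e$. Given all other noise, the condition $F_e(\alpha+\lambda-\xi_e)<z_e\le F_e(\alpha-\xi_e)$ thus confines $\xi_e$ to an interval of length $\lambda$. A union bound over the $\Delta$ arcs proves the claim.

We now count the rounds with finite $b'$ by their gap $b'-b$. By disjointness, at most $\phi T$ of them have a gap above $1/\phi$.

Put $j_0=\lceil3\log_2Z\rceil$. For $0\le j<j_0$ and $\delta=2^{-j}/\phi$, consider the rounds with gap in $(\delta/2,\delta]$. Assign each to the largest multiple $\alpha$ of $\delta$ strictly below $b$, so that $[b,b']\subseteq(\alpha,\alpha+2\delta]$. There are at most $3T/\delta$ values of $\alpha$, and each receives at most two rounds. By the claim, the expected number of these rounds is at most $24\Delta\phi T$.

Finally, suppose that some gap is at most $\delta_0=2^{-j_0}/\phi$. Then either an arc entering $v$ has noise at most $\delta_0$, or there are two paths that visit $v$ only once, have different last arcs, and satisfy $0\le c_2(p')-c_2(p)\le\delta_0$. For a fixed pair of paths, this has probability at most $\phi\delta_0$, by the noise on the last arc of $p$. The total probability is at most $2Z^2\phi\delta_0\le2/Z$. There are never more than $Z$ rounds, so these gaps contribute at most $2$ to the expectation. □

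**Theorem 4.** *For a perturbed instance with $d=2$, one can build in expected time $m^{\mathcal O(1)}\phi T$ a structure with an expected number of $\mathcal O(n^2m\phi T\log m)$ records. For every node $v$, it supports the following in worst-case time $m^{\mathcal O(1)}$ per answer:*

1. *answering any query $(v,b)$, even one chosen with knowledge of the noise;*
2. *listing, one path at a time, a minimum complete set of the admissible efficient $(s,v)$-paths;*
3. *if all functions are strictly increasing, returning the size of this set, or its $j$-th member in order of second cost.*

**Proof.** Summing Lemma 6 over $v$ and $\ell$ gives the bounds on size and construction time. By Lemma 5 and cycle deletion, every admissible $(s,v)$-path is dominated by a member of $L_v^{n-1}$.

A query is answered by the last member with $c_2\le b$. To list the efficient vectors, let $y$ be the first cost listed last, initially $\infty$. Find the first member with $c_1<y$, and output the last member that has the same second cost. Its cost vector is the next efficient one. All these steps are binary searches.

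In the strictly increasing case, $L_v^{n-1}$ is a strict complete chain, and hence is itself a minimum complete set. □

### 5.3. When Explicit Labels Suffice

The functions in Proposition 2 contract cost differences. For unimodal noise, strong contraction is the only way to keep the Pareto set exponential.

**Proposition 3.** *Suppose that all noise densities are unimodal. Suppose also that, for some $\Lambda\ge1$,*
$$c_i(q,x')-c_i(q,x)\ge(x'-x)/\Lambda$$
*holds for all simple paths $q$, all $i\ge2$, all $x'\ge x$, and all $\xi\ge0$. Then the expected number of admissible efficient cost vectors at a node is at most $\big(3(1+m\phi T\Lambda)\big)^{d-1}$.*

For non-decreasing arc cost functions $f_{a,i}-\mathrm{id}$ one may take $\Lambda=1$. For static costs and $T=\mathcal O(m)$, this gives the order of the bound in [14].

**Proof.** It suffices to consider simple $(s,v)$-paths. If $p\ne q$ are two of them, then $q$ has an arc outside $p$, and $c_2(q)$ is strictly increasing in the noise of that arc. Their cost vectors are therefore almost surely distinct.

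Put $\sigma=1/(m\phi)$. Call an admissible path $p$ *separated* if every $q\ne p$ with $c_1(q)\le c_1(p)$ has $c_i(q)>c_i(p)+\sigma/\Lambda$ for some $i\ge2$. The resources of different separated paths lie in different cells of a grid of width $\sigma/\Lambda$. For any noise, at most $(1+T\Lambda/\sigma)^k$ paths are therefore separated.

Suppose that $p$ is admissible and dominated by no other simple path at $\xi$. Add $\sigma$ to all noise coordinates of the arcs outside $p$. This leaves $c(p)$ unchanged and raises every resource of every other path by at least $\sigma/\Lambda$. Hence $p$ becomes separated.

For each density $\rho$, put $\rho^+(x)=\max\{\rho(x),\rho(x-\sigma)\}$. The superlevel sets of $\rho$ are intervals, and $\rho\le\phi$, so $\int\rho^+\le1+\sigma\phi$. Translating the integral separately for each $p$ bounds the expectation by
$$\int\#\{p\text{ separated at }\xi'\}\prod_{a,i}\rho^+_{a,i}(\xi'_{a,i})\,d\xi'\ \le\ (1+T\Lambda/\sigma)^k(1+1/m)^{mk}.$$
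Since $(1+1/m)^m\le3$, the claim follows. □

## 6. Conclusions

With FIFO as the only structural assumption, Dyn-MOSP is inapproximable in the worst case, and its Pareto sets can stay exponential under noise. Nevertheless, for fixed $d$, budgets chosen independently of the noise can be handled exactly in expected time polynomial in $m$ and $\phi T$, with a conditionally optimal exponent of $\phi T$. For two objectives, the entire front within the horizon has an exact representation of expected polynomial size.

The results are theoretical. We have not run experiments, and the powers of $n$ and $m$ are probably not optimal. For $d\ge3$ we do not know whether a structure of polynomial size can quickly answer budgets chosen with knowledge of the noise. Couplings that are not monotone, such as a later arrival that saves fuel because the wind has turned, also remain outside our analysis.
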